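\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mM}{\mathbb{M}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\title{\bf Extended MF-FBSDEs with nonlinear domination-monotonicity conditions: well-posedness by a single contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

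\begin{document}
\maketitle

\begin{abstract}
We give a short proof of H.~Wu's existence and uniqueness theorem for extended mean-field forward-backward stochastic differential equations (extended MF-FBSDEs) under nonlinear domination-monotonicity conditions. As in that theorem, the coefficients are Lipschitz, their constants in the mean-field and cross variables are small, and martingale representation is required of the filtration. We show that the Picard map is contractive up to one skew-symmetric term, and that a linear correction turns it into a contraction. The proof needs no continuation in a parameter, no reference system and no solvability theory for SDEs or BSDEs. It also gives an explicit smallness threshold and a stability estimate, and it applies to linear control problems whose cost is convex in the state and uniformly convex in the controls.
\end{abstract}

\noindent\textbf{Keywords:} Extended MF-FBSDEs; Domination-monotonicity conditions; Contraction; Linear-convex problem.

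\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\sF,\mF,P)$ with the usual conditions, on which $W$ is a $d$-dimensional $\mF$-Brownian motion. We suppose that every square integrable martingale is the sum of its initial value and a stochastic integral against $W$. This holds for the augmented filtration of $W$.

The maximum principle reduces a stochastic control problem to a coupled FBSDE, which must be solved on the whole of $[0,T]$. Picard iteration does this for short horizons or weak coupling (cf.\ \cite{Ant,PT}). For arbitrary horizons, monotonicity conditions and the method of continuation were developed in \cite{HP,Yong,PW}. Domination-monotonicity conditions were introduced by Yu \cite{Yu} and extended to mean-field equations by Tian and Yu \cite{TY}. Their nonlinear form is credited in \cite{Wu} to Liu, Niu, Wang and Yu \cite{LNWY}.

Wu \cite{Wu} studies the following System $(\pi)$, in which $i=1,2$:
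\begin{equation}\label{pi}
\begin{cases}
\dif X_i(t)=b_i(t,\theta_i(t))\,\dif t+\sigma_i(t,\theta_i(t))\,\dif W(t),\\
\dif Y_i(t)=f_i(t,\theta_i(t))\,\dif t+Z_i(t)\,\dif W(t),\qquad t\in[0,T],\\
X_i(0)=\Psi_i(Y_1(0),Y_2(0)),\qquad Y_i(T)=\Phi_i(X_1(T),X_2(T)).
\end{cases}
\end{equation}
The unknown $V_i=(X_i,Y_i,Z_i)$ takes values in $\mR^n\times\mR^n\times\mR^{n\times d}$, and
\[
\theta_i:=(\mE X_1,\mE Y_1,\mE X_2,\mE Y_2,X_i,Y_i,Z_i).
\]
The main theorem, \cite[Theorem 3.3]{Wu}, states that System $(\pi)$ is uniquely solvable under Lipschitz and nonlinear domination-monotonicity conditions, provided that the mean-field and cross Lipschitz constants are small enough. Our purpose is to prove this theorem more simply.

A proof by continuation, such as that of \cite{Wu}, starts from the theory of decoupled SDEs and BSDEs and derives an a priori estimate for the coupled system. It then constructs a reference system and checks the hypotheses along a family of inhomogeneous systems joining it to the given one. Finally it moves along this family by a chain of contractions, each defined through the solutions obtained from the one before.

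We keep only a computation of the type used for the a priori estimate, and apply it to the Picard map $\cP$ rather than to solutions. In a suitable Hilbert space it gives
\begin{equation}\label{idea}
\|\cP w-\cP\bar w\|^2\le\tfrac34\|w-\bar w\|^2+2\big(J(w-\bar w),\,\cP w-\cP\bar w\big),
\end{equation}
where $J$ is a fixed bounded skew-adjoint operator. Expanding one square then shows that
\[
w\longmapsto w-\frac{I+J}{1+\|J\|^2}\,(w-\cP w)
\]
is a contraction with the same fixed points as $\cP$. The tools are It\^o calculus, martingale representation, and the theorems of Riesz and Banach. The particular form of the adjoint functions, the domination of $f_i$ and the boundedness condition imposed in \cite{Wu} are not needed.

Several ingredients come from earlier work. The use of It\^o's formula for the product of the forward and backward increments goes back to \cite{HP,PW}, and the exponential weights are those of \cite{EPQ,PT}. Monotonicity in expectation is used in \cite{ARY,BHTY}. In particular, Assumption~\ref{A2} below is close to the $\beta$-monotonicity of Bensoussan, Huang, Tang and Yam \cite{BHTY}. They also allow a small defect, but have no initial coupling and rely on continuation.

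The closest Hilbert space treatments we know are those of Meynard \cite{Mey} and Keyworth \cite{K1,K2}. Meynard takes the forward drift as the unknown and obtains extragradient schemes for monotone equations with constant diffusion. Keyworth, for a forward equation without diffusion, proves existence by continuation and bounds the error by a fixed point residual. On the abstract side, our last step is a variant of Zarantonello's contractive averaging \cite{Zar}. Linear corrections that improve monotonicity are familiar for games and saddle point problems (cf.\ \cite{Bal,CW}). Our contribution is inequality \eqref{idea} and its use in place of continuation, which we have not seen elsewhere.

Section 3 states the well-posedness results, and Section 4 applies them to the control problems of \cite{Wu}. The results of Section 3 are proved in the Appendix, independently of Section 4.

\section{Notations}

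Vectors and matrices carry the Euclidean inner product $\la\cdot,\cdot\ra$ and norm $|\cdot|$. We write $L^2_{\sF_t}$ for the square integrable $\sF_t$-measurable variables, and $L^2_{\mF}$ for the progressively measurable processes that are square integrable on $\Omega\times[0,T]$. With $N:=2n$, we use three spaces.
\begin{itemize}
\item[1)] $\sM:=L^2_{\mF}(\mR^N)\times L^2_{\mF}(\mR^N)\times L^2_{\mF}(\mR^{N\times d})$.
\item[2)] $\mM$ consists of those $V=(X,Y,Z)\in\sM$ for which $X,Y$ are continuous and
\[
\|V\|_{\mM}^2:=\mE\Big[\sup_{t\le T}|X(t)|^2+\sup_{t\le T}|Y(t)|^2+\int_0^T|Z(t)|^2\dif t\Big]<\infty.
\]
\item[3)] $\mH:=L^2_{\sF_0}(\mR^N)\times L^2_{\mF}(\mR^N)\times L^2_{\mF}(\mR^{N\times d})$, with the equivalent Hilbert norms
\[
\|(q_0,\alpha,\beta)\|_\mu^2:=\mE|q_0|^2+\mE\int_0^Te^{\mu t}\big(|\alpha(t)|^2+|\beta(t)|^2\big)\dif t,\qquad\mu\in\mR.
\]
The inner product for $\mu=0$ is written $[\cdot,\cdot]$.
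\end{itemize}

We stack the two components: $X=(X_1,X_2)$, $\Psi=(\Psi_1,\Psi_2)$, and so on. For $l=f,b,\sigma$ put $l[V](t):=(l_1(t,\theta_1(t)),l_2(t,\theta_2(t)))$, and let $\Gamma[V]:=(f[V],b[V],\sigma[V])$. System $(\pi)$ becomes
\begin{equation}\label{sys}
\begin{cases}
\dif X=b[V]\,\dif t+\sigma[V]\,\dif W,& X(0)=\Psi(Y(0)),\\
\dif Y=f[V]\,\dif t+Z\,\dif W,& Y(T)=\Phi(X(T)).
\end{cases}
\end{equation}
A hat denotes the increment of a quantity between two arguments, as in $\hat y=y-\bar y$, $\hat\Psi=\Psi(y)-\Psi(\bar y)$ and $\hat b=b[V]-b[\bar V]$. For $V,\bar V\in\sM$ we set
\[
\rho(t):=-\mE\big[\la\hat f(t),\hat X(t)\ra+\la\hat b(t),\hat Y(t)\ra+\la\hat\sigma(t),\hat Z(t)\ra\big].
\]
Conditions on random coefficients are understood almost surely and for almost every $t$.

\section{Well-posedness of extended MF-FBSDEs}

\subsection{Assumptions}

We first list the part of \cite[Assumption 1]{Wu} that will be used.

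\begin{ass}\label{A1}
There are constants $L\ge1$ and $\varepsilon\in[0,1]$, vector-valued functions $g_i(y_1,y_2)$, and jointly measurable vector-valued functions $k_i(\omega,t,y_i',y_i,z_i)$, such that the following holds for $i=1,2$. Here $\theta_i=(x_1',y_1',x_2',y_2',x_i,y_i,z_i)$.
\begin{itemize}
\item[(i)] $\Psi_i$ is deterministic, $\Phi_i$ is $\sF_T$-measurable, and $f_i,b_i,\sigma_i$ are progressively measurable. Moreover $\Phi_i(0)\in L^2_{\sF_T}$ and $f_i(\cdot,0),b_i(\cdot,0),\sigma_i(\cdot,0)\in L^2_{\mF}$.

\item[(ii)] (Lipschitz conditions) $f_i,b_i,\sigma_i$ are $L$-Lipschitz in each of $x_i,y_i,z_i$, and $\varepsilon$-Lipschitz in each primed variable. $\Psi_i,\Phi_i$ are $L$-Lipschitz in their $i$-th argument and $\varepsilon$-Lipschitz in the other.

\item[(iii)] (Domination conditions) $|\hat\Psi_i|\le L|\hat g_i|$. If $\theta_i$ and $\bar\theta_i$ differ only in $(y_i',y_i,z_i)$, then $|\hat b_i|\le L|\hat k_i|$ and $|\hat\sigma_i|\le L|\hat k_i|$.

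\item[(iv)] (Monotonicity conditions) When only the $i$-th argument of $\Psi_i$, $g_i$ and $\Phi_i$ varies,
\[
|\hat g_i|^2\le-L\la\hat\Psi_i,\hat y_i\ra,\qquad\la\hat\Phi_i,\hat x_i\ra\ge0.
\]
For $V,\bar V\in\sM$, with $k_i$ evaluated at $(t,\mE Y_i(t),Y_i(t),Z_i(t))$,
\begin{equation}\label{mono}
\mE\big[|\hat k_1(t)|^2+|\hat k_2(t)|^2\big]\le L\rho(t).
\end{equation}
\end{itemize}
\end{ass}

\begin{rem}\label{compare}
In the notation of \cite{Wu}, put $v_i=H^\top(y_i-\tau y_{3-i})/(1-\tau^2)$ and
\[
g_i=\big(\bar h_{i1}(v_i),\bar h_{i2}(v_{3-i})\big),\qquad
k_i=h_i\big(t,B_i^\top y_i+\tau\bar B_i^\top y_i'+D_i^\top z_i\big).
\]
Then the hypotheses of \cite{Wu} give Assumption~\ref{A1} with
\[
L=\max\{1,L_b,L_\sigma,L_f,L_\Phi,L_\Psi,\sqrt2L_2,1/L_3\},
\]
and with $\varepsilon$ the larger of the two small Lipschitz constants there. The monotonicity of $\Gamma$ is imposed pointwise in \cite{Wu}, and \eqref{mono} follows by taking expectations. We read the strict Lipschitz inequalities of \cite{Wu} as non-strict, and the stray $\bar h_{11}$ in the domination of $\Psi_2$ as $\bar h_{21}$.

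Two exponents also call for comment. In \cite{Wu} the increments of the adjoint functions are printed with squares in the domination of $\Psi_i$, and without squares in the monotonicity of $\Gamma$. We have taken the exponents used in the proofs there, but the printed versions are covered too. As the adjoint functions are Lipschitz, the first gives $|\hat\Psi_i|=O(|\hat y|^2)$, so $\Psi_i$ is constant and we may take $g_i=0$. The second gives $|\hat k_i|=O(|\hat V|^2)$ when the primed variables agree, and $\hat k_i=0$ when $\hat V=0$. Hence $\hat k_i\equiv0$, and its exponent is irrelevant.

Finally, martingale representation is used tacitly in \cite{Wu}. It is necessary, as the case $\Gamma=0$, $\Psi=0$, $\Phi\equiv\zeta\in L^2_{\sF_T}$ shows.
\end{rem}

Eliminating $g_i$ and $k_i$ between (iii) and (iv) leaves the following conditions. They make sense for any map $\Gamma$, whether or not it comes from System $(\pi)$.

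\begin{ass}\label{A2}
$\Gamma$ maps $\sM$ into $\sM$, $\Psi$ is deterministic and Lipschitz, and $\Phi$ is $\sF_T$-measurable with $\Phi(0)\in L^2_{\sF_T}$. There are $K\ge1$ and $\eta\ge0$ such that, for all pairs of arguments,
\begin{gather}
\mE|\hat f(t)|^2\le K\mE|\hat V(t)|^2,\qquad|\hat\Phi|^2\le K|\hat x|^2,\label{H1}\\
\rho(t)\ge0,\qquad
\mE\big[|\hat b(t)|^2+|\hat\sigma(t)|^2\big]\le K\rho(t)+K\mE|\hat X(t)|^2+\eta\mE|\hat Y(t)|^2,\label{H2}\\
|\hat\Psi|^2\le-K\la\hat\Psi,\hat y\ra+\eta|\hat y|^2,\qquad
-K\la\hat\Phi,\hat x\ra\le\eta|\hat x|^2.\label{H3}
\end{gather}
\end{ass}

\begin{lem}\label{reduce}
Assumption~\ref{A1} implies Assumption~\ref{A2} with $K=30L^3$ and $\eta=2K\varepsilon$.
\end{lem}

\subsection{An estimate for the Picard map}

Let Assumption~\ref{A2} hold. We describe the forward process by its initial value, drift and diffusion. For $w=(q,p)\in\mH\times\mH$, with $q=(q_0,\alpha,\beta)$ and $p=(p_0,Y,Z)$, put
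\[
X(t)=X^q(t):=q_0+\int_0^t\alpha\,\dif s+\int_0^t\beta\,\dif W,\qquad V:=(X,Y,Z)\in\sM.
\]
Martingale representation of $\Phi(X(T))-\int_0^Tf[V]\dif s$ gives a unique square integrable adapted pair $(Y',Z')$, with $Y'$ continuous, such that
\[
Y'(t)=\Phi(X(T))-\int_t^Tf[V]\,\dif s-\int_t^TZ'\,\dif W.
\]
The Picard map is $\cP w=w'=(q',p')$, where
\[
q':=\big(\Psi(p_0),b[V],\sigma[V]\big),\qquad p':=\big(Y'(0),Y',Z'\big).
\]
If $\cP w=w$, then $(X,Y',Z')$ solves \eqref{sys}, and it lies in $\mM$ by Doob's inequality. Conversely, every solution $V\in\mM$ arises in this way from the fixed point
\begin{equation}\label{corr}
w=\big((X(0),b[V],\sigma[V]),\,(Y(0),Y,Z)\big).
\end{equation}
It therefore suffices to show that $\cP$ has exactly one fixed point.

Define the constants
\begin{equation}\label{const}
\lambda:=4K(T+2),\qquad c:=(T+2)e^{\lambda T},\qquad M:=4Kc^2.
\end{equation}
We equip $\mH\times\mH$ with a Hilbert norm and a bounded skew-symmetric bilinear form:
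\[
\|(q,p)\|^2:=M\|q\|_{-\lambda}^2+\|p\|_\lambda^2,\qquad
a\big((q,p),(\tilde q,\tilde p)\big):=[q,\tilde p]-[\tilde q,p].
\]

\begin{lem}\label{key}
Let Assumption~\ref{A2} hold with $\eta\le1/(2M)$. Then, for all $w,\bar w\in\mH\times\mH$,
\[
\|\cP w-\cP\bar w\|^2\le\tfrac34\|w-\bar w\|^2+KM\,a(w-\bar w,\cP w-\cP\bar w).
\]
\end{lem}

\subsection{Existence and uniqueness by contraction}

The next lemma takes the place of the method of continuation.

\begin{lem}\label{fix}
Let $J$ be a bounded linear operator on a real Hilbert space, with $J^*=-J$. Let $\cP$ be any map of this space into itself that satisfies \eqref{idea} for all $w,\bar w$. Put $\gamma:=(1+\|J\|^2)^{-1}$. Then
\[
\cS w:=w-\gamma(I+J)(w-\cP w)
\]
is a contraction with constant $\sqrt{1-\gamma/4}$, and its fixed point is the unique fixed point of $\cP$.
\end{lem}

\begin{thm}\label{main}
\begin{itemize}
\item[(a)] Under Assumption~\ref{A2} with $\eta\le1/(2M)$, where $M$ is given by \eqref{const}, system \eqref{sys} has a unique solution in $\mM$.
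\item[(b)] Under Assumption~\ref{A1} with $\varepsilon\le\lambda^{-2}e^{-2\lambda T}$, where $\lambda=120L^3(T+2)$, System $(\pi)$ has a unique solution in $\mM$.
\end{itemize}
\end{thm}

By Remark~\ref{compare}, part (b) contains \cite[Theorem 3.3]{Wu}. The stability estimate, which is a step of the proof in \cite{Wu}, now follows as a consequence.

\begin{cor}\label{stab}
Let $V$ be the solution in Theorem~\ref{main}. Let $\tilde V\in\mM$ solve \eqref{sys} with any coefficients $(\tilde\Psi,\tilde\Phi,\tilde\Gamma)$ for which $\tilde\Gamma[\tilde V]\in\sM$. Then, with $C$ depending only on $K$ and $T$,
\[
\|V-\tilde V\|_{\mM}^2\le C\,\mE\Big[|(\Psi-\tilde\Psi)(\tilde Y(0))|^2+|(\Phi-\tilde\Phi)(\tilde X(T))|^2+\int_0^T\big|\Gamma[\tilde V]-\tilde\Gamma[\tilde V]\big|^2\dif t\Big].
\]
\end{cor}

\begin{rem}
Some bound on $\varepsilon$ is needed. Take $n=1$, $\Gamma=0$, $\Psi_i(y)=-y_i$ and $\Phi_i(x)=-x_{3-i}$. Assumption~\ref{A1} holds with $L=\varepsilon=1$, $g_i(y)=y_i$ and $k_i=0$. Yet $X_i\equiv s$, $Y_i\equiv-s$, $Z_i\equiv0$ is a solution for every real $s$.
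\end{rem}

\section{Application to linear-convex and constrained linear-quadratic problems}

In this section $\sF_0$ is trivial. After stacking $\xi=(\xi_1,\xi_2)$ and $u=(u_1,u_2)$, both control problems of \cite{Wu} ask to minimize
\[
\cJ(\xi,u):=\ell_0(\xi)+\mE\Big[\varphi(X(T))+\int_0^T\big(\psi(t,X)+\ell(t,u)\big)\dif t\Big]
\]
over $\xi\in U_0$ and $u\in L^2_{\mF}$ with $u(t)\in U(t)$. The state solves the linear equation
\begin{equation}\label{state}
\begin{cases}
\dif X=(AX+\bar A\,\mE X+Bu+\bar B\,\mE u+\varrho)\dif t+(CX+Du+\kappa)\dif W,\\
X(0)=H\xi+x_0.
\end{cases}
\end{equation}

\begin{ass}\label{A3}
\begin{itemize}
\item[(i)] The linear maps $A,\bar A,B,\bar B,C,D,H$ are deterministic, measurable and bounded in $t$. The vector $x_0$ is deterministic, and $\varrho,\kappa\in L^2_{\mF}$.
\item[(ii)] The costs are nonnegative, $\varphi$ is $\sF_T$-measurable, and $\psi,\ell$ are progressively measurable. The functions $\varphi,\psi$ are convex in $x$ with uniformly Lipschitz gradients. At $x=0$ they are integrable and their gradients are square integrable.
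\item[(iii)] $U_0$ and $U(\omega,t)$ are nonempty, closed and convex, and $\ell_0$, $\ell(t,\cdot)$ are uniformly convex with parameter $\delta>0$. Put
\[
h_0(v):=\operatorname*{arg\,min}_{\xi\in U_0}\{\ell_0(\xi)+\la v,\xi\ra\},\qquad
h(t,v):=\operatorname*{arg\,min}_{u\in U(t)}\{\ell(t,u)+\la v,u\ra\}.
\]
Then $h$ has a progressively measurable version, $h(\cdot,0)\in L^2_{\mF}$, and $\ell(\cdot,h(\cdot,0))$ is integrable.
\end{itemize}
\end{ass}

In Problem (LC) of \cite{Wu} there are no constraints, $h(t,v)=(\nabla\ell(t,\cdot))^{-1}(-v)$, and $\ell_0$ is uniformly convex for $0\le\tau<1$. In Problem (LQ-IC), $\ell(t,u)=\frac12\la R(t)u,u\ra$, and $h(t,v)$ is the projection of $-R(t)^{-1}v$ onto $U(t)$ in the norm defined by $R(t)$. In both problems the measurability in (iii) follows from measurable selection. The integrability follows by comparing $h(\cdot,0)$ with the zero control in the first problem, and with any admissible control in the second.

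The Hamiltonian system consists of \eqref{state} together with
\begin{equation}\label{ham}
\begin{cases}
\dif Y=-\big(\nabla\psi(t,X)+A^\top Y+\bar A^\top\mE Y+C^\top Z\big)\dif t+Z\,\dif W,\quad Y(T)=\nabla\varphi(X(T)),\\
\xi=h_0(H^\top Y(0)),\qquad u=h(t,v),\qquad v:=B^\top Y+\bar B^\top\mE Y+D^\top Z.
\end{cases}
\end{equation}

\begin{thm}
Under Assumption~\ref{A3}, the system \eqref{state}--\eqref{ham} has a unique solution $(X^*,Y,Z)\in\mM$. The corresponding pair $(\xi^*,u^*)$ is the unique optimal control.
\end{thm}

\begin{proof}
By uniform convexity, the minimizer $h=h(t,v)$ satisfies
\begin{equation}\label{min}
\ell(t,u)+\la v,u-h\ra\ge\ell(t,h)+\tfrac\delta2|u-h|^2,\qquad u\in U(t).
\end{equation}
Take $u=h(t,\bar v)$, exchange $v$ and $\bar v$, and add. This gives $\la\hat h,\hat v\ra\le-\delta|\hat h|^2$, so in particular $h$ is Lipschitz in $v$. The same holds for $h_0$. The terms containing $A,\bar A,C$ cancel in $\rho$, and so
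\[
\rho=\mE\la\nabla\psi(t,X)-\nabla\psi(t,\bar X),\hat X\ra-\mE\la\hat u,\hat v\ra\ge\delta\,\mE|\hat u|^2.
\]
This yields \eqref{H2} with $\eta=0$ and $K$ large. Next, $\Psi(y)=Hh_0(H^\top y)+x_0$ satisfies $\delta|\hat\Psi|^2\le-|H|^2\la\hat\Psi,\hat y\ra$, and $\Phi=\nabla\varphi$ is monotone. This yields \eqref{H3} with $\eta=0$. Since \eqref{H1} is immediate, Theorem~\ref{main}(a) applies.

Optimality follows by the usual duality argument, as in \cite{Wu}. Let $(\xi,u)$ be admissible, with state $X$. Convexity and It\^o's formula for $\la Y,X-X^*\ra$ give
\begin{multline*}
\mE\Big[\varphi(X(T))-\varphi(X^*(T))+\int_0^T\big(\psi(t,X)-\psi(t,X^*)\big)\dif t\Big]\\
\ge\la H^\top Y(0),\xi-\xi^*\ra+\mE\int_0^T\la v,u-u^*\ra\dif t.
\end{multline*}
Combining this with \eqref{min} and its analogue for $\ell_0$, we obtain
\[
\cJ(\xi,u)\ge\cJ(\xi^*,u^*)+\frac\delta2\Big(|\xi-\xi^*|^2+\mE\int_0^T|u-u^*|^2\dif t\Big).
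\]
The choice $u=h(\cdot,0)$ shows that $\cJ(\xi^*,u^*)$ is finite, and the claim follows.
\end{proof}

Unlike in \cite{Wu}, no smallness is required here of $\bar A$, $\bar B$ or the Lipschitz constant of $\nabla\varphi$.

\section{Appendix: proofs of the results in Section 3}

\begin{proof}[Proof of Lemma~\ref{reduce}]
By (i), (ii) and Jensen's inequality, $\Gamma$ maps $\sM$ into itself, $\mE|\hat f|^2\le7(L^2+2)\mE|\hat V|^2$, and $\Phi,\Psi$ are $2L$-Lipschitz. This gives \eqref{H1}.

For $l=b,\sigma$, change first the arguments $(\mE Y_i,Y_i,Z_i)$ and then the remaining ones. By (iii) and (ii),
\[
|\hat l_i|\le L|\hat k_i|+L|\hat X_i|+\varepsilon\big(|\mE\hat X_1|+|\mE\hat X_2|+|\mE\hat Y_{3-i}|\big).
\]
Square, sum over $i$ and $l$, and use \eqref{mono}:
\[
\mE\big[|\hat b|^2+|\hat\sigma|^2\big]\le10L^3\rho+10(L^2+2)\mE|\hat X|^2+10\varepsilon^2\mE|\hat Y|^2.
\]
As $\rho\ge0$ by \eqref{mono}, this gives \eqref{H2}.

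Finally, write $\hat\Psi=s+e$, where
\[
s:=\big(\Psi_1(y_1,y_2)-\Psi_1(\bar y_1,y_2),\ \Psi_2(y_1,y_2)-\Psi_2(y_1,\bar y_2)\big).
\]
Then $|e|\le\varepsilon|\hat y|$ by (ii), and $|s|^2\le-L^3\la s,\hat y\ra$ by (iii) and (iv). Hence
\[
|\hat\Psi|^2\le-K\la s,\hat y\ra+2|e|^2\le-K\la\hat\Psi,\hat y\ra+(K\varepsilon+2\varepsilon^2)|\hat y|^2.
\]
The same splitting of $\hat\Phi$ gives $\la\hat\Phi,\hat x\ra\ge-\varepsilon|\hat x|^2$. This proves \eqref{H3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Write $\hat w=(\hat q,\hat p)=w-\bar w$ and $\hat w'=(\hat q',\hat p')=\cP w-\cP\bar w$. The Cauchy--Schwarz inequality and It\^o's isometry give
\[
\mE|\hat X(t)|^2\le(T+2)\,\mE\Big[|\hat q_0|^2+\int_0^t\big(|\hat\alpha|^2+|\hat\beta|^2\big)\dif s\Big].
\]
By \eqref{const} and Fubini's theorem, it follows that
\begin{equation}\label{X}
\sup_{t\le T}\mE|\hat X(t)|^2\le c\|\hat q\|_{-\lambda}^2,\qquad
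K\,\mE\int_0^Te^{-\lambda t}|\hat X|^2\dif t\le\tfrac14\|\hat q\|_{-\lambda}^2.
\end{equation}

\emph{The skew form.} It\^o's formula for $\la\hat X,\hat Y'\ra$ and the definition of $q'$ give, respectively,
\begin{align*}
[\hat q,\hat p']&=\mE\la\hat\Phi,\hat X(T)\ra-\mE\int_0^T\la\hat f,\hat X\ra\dif t,\\
[\hat q',\hat p]&=\mE\la\hat\Psi,\hat p_0\ra+\mE\int_0^T\big(\la\hat b,\hat Y\ra+\la\hat\sigma,\hat Z\ra\big)\dif t.
\end{align*}
Here and below the stochastic integrals have mean zero, since $\hat X$ and $\hat Y'$ have square integrable suprema. Subtracting,
\begin{equation}\label{dual}
a(\hat w,\hat w')=\mE\la\hat\Phi,\hat X(T)\ra-\mE\la\hat\Psi,\hat p_0\ra+\int_0^T\rho\,\dif t.
\end{equation}

\emph{The forward component.} Integrate \eqref{H2} against $e^{-\lambda t}$, noting that $e^{-\lambda t}\rho\le\rho$, and add the bound on $\mE|\hat\Psi|^2$ from \eqref{H3}. With \eqref{X} this gives the first line below. The second follows from \eqref{dual}, the condition on $\Phi$ in \eqref{H3}, and \eqref{X}:
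\begin{align}
\|\hat q'\|_{-\lambda}^2
&\le K\Big(\int_0^T\rho\,\dif t-\mE\la\hat\Psi,\hat p_0\ra\Big)+\tfrac14\|\hat q\|_{-\lambda}^2+\eta\|\hat p\|_\lambda^2\nonumber\\
&\le K\,a(\hat w,\hat w')+\big(\tfrac14+\eta c\big)\|\hat q\|_{-\lambda}^2+\eta\|\hat p\|_\lambda^2.\label{fw}
\end{align}

\emph{The backward component.} It\^o's formula for $e^{\lambda t}|\hat Y'|^2$ reads
\[
\mE|\hat Y'(0)|^2+\mE\int_0^Te^{\lambda t}\big(\lambda|\hat Y'|^2+|\hat Z'|^2+2\la\hat Y',\hat f\ra\big)\dif t=e^{\lambda T}\mE|\hat\Phi|^2.
\]
Since $2|\la\hat Y',\hat f\ra|\le4K|\hat Y'|^2+|\hat f|^2/(4K)$ and $\lambda\ge4K+1$, we get
\begin{equation}\label{lin}
\|\hat p'\|_\lambda^2\le e^{\lambda T}\mE|\hat\Phi|^2+\frac1{4K}\,\mE\int_0^Te^{\lambda t}|\hat f|^2\dif t.
\end{equation}
By \eqref{H1}, \eqref{X} and $e^{\lambda T}(K+T/4)\le Kc$,
\begin{equation}\label{bw}
\|\hat p'\|_\lambda^2\le e^{\lambda T}\big(K+\tfrac T4\big)c\,\|\hat q\|_{-\lambda}^2+\tfrac14\|\hat p\|_\lambda^2\le\tfrac14\|\hat w\|^2.
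\end{equation}

The hypothesis on $\eta$ gives $M\eta\le\frac12$ and $\eta c\le\frac14$. So \eqref{fw} yields
\[
M\|\hat q'\|_{-\lambda}^2\le KM\,a(\hat w,\hat w')+\tfrac12\|\hat w\|^2.
\]
Adding \eqref{bw} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fix}]
Since $(Jr,r)=0$ for every $r$,
\[
\|r\|^2\le\|(I+J)r\|^2=\|r\|^2+\|Jr\|^2\le\gamma^{-1}\|r\|^2.
\]
Thus $I+J$ is injective, and $\cS$ and $\cP$ have the same fixed points. Now let $\hat w=w-\bar w$, $\hat w'=\cP w-\cP\bar w$ and $r=\hat w-\hat w'$. Skew-adjointness gives $(Jr,\hat w)=(J\hat w,\hat w')$. Hence, by \eqref{idea},
\[
2\big((I+J)r,\hat w\big)=\|r\|^2+\|\hat w\|^2-\|\hat w'\|^2+2(J\hat w,\hat w')\ge\|r\|^2+\tfrac14\|\hat w\|^2.
\]
Therefore
\[
\|\cS w-\cS\bar w\|^2=\|\hat w\|^2-2\gamma\big((I+J)r,\hat w\big)+\gamma^2\|(I+J)r\|^2\le\big(1-\tfrac\gamma4\big)\|\hat w\|^2,
\]
and Banach's fixed point theorem applies.
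\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By the Riesz theorem there is a bounded operator $J$ on $\mH\times\mH$ with $2(Jw,\tilde w)=KM\,a(w,\tilde w)$. It is skew-adjoint because $a$ is skew-symmetric. Lemma~\ref{key} is then inequality \eqref{idea}, so $\cP$ has exactly one fixed point by Lemma~\ref{fix}. This proves (a).

Part (b) follows from (a) and Lemma~\ref{reduce}. Indeed, $4KM=\lambda^2e^{2\lambda T}$, so the bound on $\varepsilon$ says exactly that $2K\varepsilon\le1/(2M)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{stab}]
Let $w$ and $\tilde w$ correspond to $V$ and $\tilde V$ as in \eqref{corr}, each with its own coefficients. Let $\mathcal E$ be the expectation in the statement. From $|[q,p]|\le\|q\|_{-\lambda}\|p\|_\lambda$ we get $\|J\|\le K\sqrt M/2$. Since $w=\cS w$, Lemma~\ref{fix} therefore gives
\[
\|w-\tilde w\|\le\frac{\|\cS\tilde w-\tilde w\|}{1-\sqrt{1-\gamma/4}}\le C\|\cP\tilde w-\tilde w\|.
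\]
The first component of $\cP\tilde w-\tilde w$ consists of the differences of the forward coefficients along $\tilde V$. The second obeys \eqref{lin}, with $(\Phi-\tilde\Phi)(\tilde X(T))$ and $f[\tilde V]-\tilde f[\tilde V]$ in place of $\hat\Phi$ and $\hat f$. Hence $\|w-\tilde w\|^2\le C\mathcal E$.

Finally, $X-\tilde X=X^{q-\tilde q}$, while $Y-\tilde Y$ has initial value $p_0-\tilde p_0$, diffusion $Z-\tilde Z$ and drift $(f[V]-f[\tilde V])+(f[\tilde V]-\tilde f[\tilde V])$. Doob's inequality and \eqref{H1} give $\|V-\tilde V\|_{\mM}^2\le C(\|w-\tilde w\|^2+\mathcal E)$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ARY} S. Ahuja, W. Ren and T.-W. Yang, Forward-backward stochastic differential equations with monotone functionals and mean field games with common noise, arXiv:1611.04680.

\bibitem{Ant} F. Antonelli, Backward-forward stochastic differential equations, \emph{Ann. Appl. Probab.} 3 (1993), 777--793.

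\bibitem{Bal} D. Balduzzi, S. Racani\`ere, J. Martens, J. Foerster, K. Tuyls and T. Graepel, The mechanics of $n$-player differentiable games, \emph{Proc. 35th International Conference on Machine Learning}, 2018.

\bibitem{BHTY} A. Bensoussan, Z. Huang, S. Tang and S. C. P. Yam, On mean field monotonicity conditions from a control theoretical perspective, \emph{Rend. Lincei Mat. Appl.} 36 (2025), 89--137.

\bibitem{CW} L. Chen and J. Wei, Transformed primal-dual methods for nonlinear saddle point systems, arXiv:2208.02444.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.

\bibitem{K1} M. Keyworth, A class of coupled forward-backward systems under general filtrations, arXiv:2611.27662.

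\bibitem{K2} M. Keyworth, Solvers for a class of coupled forward-backward systems under general filtrations, arXiv:2611.27748.

\bibitem{LNWY} Liu, Niu, Wang and Yu, work of 2026 on nonlinear domination-monotonicity conditions, cited here through the account in \cite{Wu}.

\bibitem{Mey} C. Meynard, Extragradient methods for mean field games of controls and mean field type FBSDEs, arXiv:2602.14621.

\bibitem{PT} E. Pardoux and S. Tang, Forward-backward stochastic differential equations and quasilinear parabolic PDEs, \emph{Probab. Theory Related Fields} 114 (1999), 123--150.

\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.

\bibitem{TY} R. Tian and Z. Yu, Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems, \emph{SIAM J. Control Optim.} 61 (2023); arXiv:2203.14654.

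\bibitem{Wu} H. Wu, Extended MF-FBSDEs with nonlinear domination-monotonicity conditions and stochastic optimal controls of linear system with quadruple controls, arXiv:2605.09374.

\bibitem{Yong} J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: method of continuation, \emph{Probab. Theory Related Fields} 107 (1997), 537--572.

\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a domination-monotonicity framework, \emph{Appl. Math. Optim.} 85 (2022).

\bibitem{Zar} E. H. Zarantonello, \emph{Solving functional equations by contractive averaging}, Technical Report 160, Mathematics Research Center, University of Wisconsin, 1960.

\end{thebibliography}

\end{document}
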